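# Strategy-Proof and Non-monetary Admission Control for Arbitrary Capacity Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ users with private, positive minimum rate requirements, and a network that cannot charge them and wants to admit as many as possible. The capacity region may be any compact downward-closed set. We prove that every such network has a strategy-proof randomized clock auction that, for all requirements, admits in expectation a $1/(\log\log n)^{1+o(1)}$ fraction of the optimum. No clock auction improves the exponent, even for convex regions and i.i.d. requirements. If the requirements are independent with known finitely supported distributions, and only Bayesian truthfulness is required, then the fraction $1-1/e$ is attainable in every region, and this constant is optimal. These are existence results, with no claim of computational efficiency.

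## I. Introduction

A network that cannot serve everyone needs to know what each user requires. When it may not charge for service, a user may overstate her requirement to get a better rate, or understate it to get in. Kang, Jaramillo and Ying [1] posed this problem for one access point, where the only constraint is on the sum of the rates. They gave a strategy-proof mechanism that admits about half of the optimum with high probability when the requirements have a bounded density. They also showed that anonymous deterministic mechanisms have no worst-case guarantee. Wireless networks, however, are seldom described by one sum. Interference, fading, multiple access points and multihop routes produce regions with exponentially many constraints. We ask how much truthfulness without money can cost in any network.

If rates are read as payments, the problem of [1] is closely related to budget-feasible procurement with unit values [2]. For a single budget, constant ratios are known [2], [3], also for clock auctions [5], and the optimal fraction in large markets is $1-1/e$ [4]. These mechanisms compare users by their consumption of one common resource, which a general region does not have. Neogi, Pashkovich and Swamy [6] adapt budget-feasible constructions to richer payment constraints. We know of no earlier nontrivial guarantee that covers every downward-closed region. Clock auctions are due to Milgrom and Segal [7]. Afshinmehr et al. [8] recently showed that their optimal welfare ratio on downward-closed set systems is $\Theta(\log n/\log\log n)$. In that problem money is available and feasibility does not depend on the clocks. Here the clocks are the allocated rates, so they must be jointly feasible.

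We prove three results.

i. For every capacity region, a strategy-proof randomized clock auction is within a factor $O(\log\log n\,(\log\log\log n)^4)$ of the optimum in expectation. It uses no prior and never violates the capacity constraint (Theorem 2).

ii. On some convex regions, every clock auction loses a factor $\Omega(\log\log n/\log\log\log n)$ (Theorem 1).

iii. For independent requirements with known finitely supported distributions, the optimal Bayesian guarantee over all regions is $1-1/e$. A single access point is already the worst case (Theorem 3).

Section II sets up the model. Section III contains the lower bound and two reductions. Section IV constructs the mechanism and states its performance, and Section V discusses what remains open. All proofs are in the Appendix.

## II. Model

The users are $\mathcal N=\{1,\dots,n\}$, and we call the controller the AP. The *capacity region* $K\subset\mathbb R_{\ge0}^n$ is nonempty, compact and known to the AP. It is downward closed: $0\le \mathbf x'\le \mathbf x\in K$ implies $\mathbf x'\in K$. The region in [1] is $\{\mathbf x:\sum_i x_i\le1\}$.

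User $i$ has a private requirement $q_i>0$. As in [1], her utility $u_i(q_i,x_i)$ is zero for $x_i<q_i$, and is nonnegative and nondecreasing for $x_i\ge q_i$.

A set $S$ is *valid* if $K$ contains the vector equal to $q_i$ on $S$ and to $0$ elsewhere. Let $f(X)$ be the largest size of a valid subset of $X$, and let $\mathrm{OPT}(\mathbf q)=f(\mathcal N)$.

A mechanism $\mathcal A$ maps bids $\mathbf t$ to a random rate vector $\mathbf x$. User $i$ is admitted if $x_i>0$. The *admittance* $|\mathcal A(\mathbf t)|$ is the expected number of admitted users.

**Definition 1 (Feasibility).** A mechanism is *feasible* if it satisfies the following.

i. Capacity constraint (CC): $\mathbf x\in K$ always.

ii. Individual rationality (IR): always $x_i=0$ or $x_i\ge t_i$.

iii. Incentive compatibility (IC): for every utility function and all bids of the others, bidding $q_i$ maximizes the expected utility of user $i$.

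**Definition 2 (Clock auction).** All users start active. In each step the AP offers one active user a rate no larger than her previous offers. She stays if the offer is at least her bid, and otherwise quits for good. After finitely many steps the AP admits some active users at their last offers, and these rates must form a vector in $K$. The AP may randomize and may use all earlier answers.

**Lemma 1.** *Every clock auction is feasible, and IC holds for each outcome of its random choices.*

The proof is in Appendix A.

Throughout, $n$ is sufficiently large, implied constants are absolute, and entropies are in nats.

## III. Analysis of the Problem

### A. Impossibility of a Constant Ratio for Clock Auctions

**Theorem 1 (Impossibility).** *There are a convex capacity region and an i.i.d. distribution of requirements for which every clock auction $\mathcal A$ has*
$$\mathbb E|\mathcal A(\mathbf q)|=O\!\left(\frac{\log\log\log n}{\log\log n}\right)\mathbb E\,\mathrm{OPT}(\mathbf q).$$

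Appendix B gives the proof. The region is generated by random rate vectors, and the right offer for a user depends on which vector turns out to be best. As in [8], a union bound shows that only a few members of the random family are exceptional at any state of the auction.

### B. Reduction to a Finite Known Prior

**Lemma 2.** *There is a finite set $G\subset(0,\infty)$, whose maximum exceeds every coordinate of every vector in $K$, with the following property. Rounding the requirements up to $G$, and capping them at $\max G$, reduces $\mathrm{OPT}$ by a factor of at most $12$.*

The proof, in Appendix C, uses maximal lotteries [9].

From now on we take $\mathbf q\in G^n$ and make offers in $G\cup\{0\}$. An offer of $\max G$ is treated as accepted without being made. The AP can *sample* a user by lowering her offer through $G$, which reveals $q_i$, and then dismissing her.

**Lemma 3.** *Suppose that for every capacity region contained in $K$, every integer $k\ge1$, and every distribution on $G^n$ under which $\mathrm{OPT}\ge k$ always, some clock auction admits at least $k/\beta$ users in expectation. Then one randomized clock auction has admittance $\Omega(\mathrm{OPT}(\mathbf q)/\beta)$ for all $\mathbf q$.*

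Appendix D combines the minimax argument of [10] with random sampling [11]. The distributions in this lemma may be arbitrarily correlated.

## IV. The Proposed Mechanism

Fix $k$, and put
$$\ell=\lceil\log_2(2+\log_2n)\rceil,\qquad w=2\ell=\Theta(\log\log n).$$

The *record* is everything the AP has observed or drawn so far. An *instance* is a joint distribution of $\mathbf q$ and a record. The record specifies the remaining users, who have had no offers yet, and a capacity region for them. This region lies in $K$, and its vectors have at most $k$ nonzero entries. Validity and $f$ refer to the current region, so $f\le k$.

Sampling users or shrinking the region leads to a new instance. Expectations include the record unless we condition on it. A random variable is *hidden* if the AP knows its joint law with everything else but does not observe it.

### A. The Coin Trick

Give each user a hidden infinite string of fair bits. The strings are independent of each other, of $\mathbf q$, and of the record. A user is *$b$-lucky* if her string starts with $b$ zeros. For integers $b\ge0$, define the nonincreasing function
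$$g(b)=\mathbb E\, f(\{\text{remaining $b$-lucky users}\}).$$

The AP will toss a coin before each risky offer. In the analysis, the coin is read from the user's string whenever the offer would make her quit. The coin is still fair, but a $b$-lucky user survives $b$ such occasions.

**Lemma 4.** *Consider a moment of a clock auction at which the strings are independent of $\mathbf q$ and the record. Let $S$ be a hidden valid set of active $a$-lucky users, with $\mathbb E|S|\ge s>0$ and entropy at most $H$ given the record. The auction can be continued so that it admits*
$$\Omega\big(\min\{s,\ (a+1)s^2/H\}\big)$$
*users in expectation.*

See Appendix E. With $a=0$, this already gives the ratio $O(\log n)$. To do better, we reduce the entropy by sampling.

### B. Hints and Their Properties

**Definition 3 (Hint).** A *hint* consists of:

i. thresholds $\theta_{m,i}\in G\cup\{0\}$ for $m=1,2,\dots$, determined by the record, which define sets $T_m=\{i\text{ remaining}:q_i\le\theta_{m,i}\}$;

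ii. a hidden index $\xi$ and a hidden valid set $S\subset T_\xi$.

It has parameters $(s,J,N)$ if
$$\mathbb E|S|\ge s>0,\qquad \mathbb E\ln\xi\le J,\qquad \mathbb E|T_\xi|\le N.$$
It is *$b$-lucky* if all members of $S$ are $b$-lucky.

A decrease of $g$ produces a hint.

**Lemma 5.** *Let $b\ge1$.*

*(a) Let $S_0$ be a hidden valid set with mean size $s_0$. Let $2^{-b}<y<1$ satisfy $ys_0>g(b)$. By sampling, the AP obtains a hint with $S\subset S_0$ and parameters*
$$\left(\frac{ys_0-g(b)}{\ln(1/(1-y))},\ \ bys_0,\ \ 2^bk\right).$$

*(b) If $g(b)\le v$ and $g(b)-g(2b)\ge d>0$, then by sampling the AP obtains a $b$-lucky hint with parameters*
$$\left(\frac{d}{2\ln(2v/d)},\ \ 2bv,\ \ 4^bk\right).$$

The proof is in Appendix F. It hides part of $S_0$ in a random set, an idea familiar from [13], and uses the counting argument of the sampling lemma [12].

There are three ways to use a hint with parameters $(s,J,N)$. The first shrinks the region so that $g$ decays quickly. The other two finish the auction.

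**Lemma 6.** *Given an $a$-lucky hint, where $a\ge0$, the AP can pass to an instance whose function $\tilde g$ satisfies $\tilde g(a)\ge s/4$ and*
$$\tilde g(b)=O\!\left(\frac{k}{sb}\big(J+1+2^{-b/2}N\big)\right)\quad\text{for all }b\ge1.$$

**Lemma 7.** *Given a $b$-lucky hint with $b\ge w$ and $s\ge1$, some clock auction admits in expectation*
$$\Omega\!\left(\min\left\{s,\ \frac{bs^2}{J+s\ln(eN/s)}\right\}\right)$$
*users.*

**Lemma 8.** *Given a hint with $J\le s/50$ and $s\ge100$, some clock auction admits $\Omega(s/\ln(eN/s))$ users in expectation.*

These lemmas are proved in Appendices G, H and I.

### C. Performance Analysis

#### 1) Worst Case Analysis

For a known prior with $\mathrm{OPT}\ge k$, the auction runs as follows.

Step i. If $k<w\ln^4w$, admit one user and stop.

Step ii. Obtain a hint from Lemma 5.

Step iii. Shrink the region by Lemma 6.

Step iv. Obtain a second hint. Finish with Lemma 7 if the lucky users contain large valid sets, and with Lemma 8 otherwise.

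Lemmas 2 and 3 turn this into a mechanism $\mathcal A^*$ that depends only on $K$.

**Theorem 2 (Arbitrary capacity regions).** *For every capacity region there is a randomized clock auction $\mathcal A^*$, and hence a feasible mechanism, such that for all $\mathbf q\in(0,\infty)^n$,*
$$|\mathcal A^*(\mathbf q)|=\Omega\!\left(\frac{\mathrm{OPT}(\mathbf q)}{\log\log n\,(\log\log\log n)^4}\right).$$

Appendix J chooses the parameters and proves the bound. By Theorems 1 and 2, the optimal ratio of clock auctions over all regions is $(\log\log n)^{1+o(1)}$.

#### 2) Bayesian Analysis

Now let the $q_i$ be independent, with known distributions on finite supports $G_i$, and restrict bids to these supports. *Bayesian IC* means that, for every utility function, truthful bidding is optimal in expectation over the truthful bids of the others.

**Theorem 3.** *For every capacity region and all such distributions, some mechanism satisfies CC, IR and Bayesian IC and has*
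$$\mathbb E|\mathcal A(\mathbf q)|\ge(1-1/e)\,\mathbb E\,\mathrm{OPT}(\mathbf q).$$
*No larger constant is possible, even for a single access point.*

The proof is in Appendix K. It dualizes the incentive constraints and then replaces the users one at a time, as in Lindeberg's method. The tightness statement is the analogue of the bound in [4].

## V. Conclusion

In every capacity region, strategy-proof admission without money loses at most a factor $(\log\log n)^{1+o(1)}$, and clock auctions cannot do better in general. With independent requirements and Bayesian incentives, the optimal factor is $e/(e-1)$.

Theorem 1 does not apply to general sealed-bid mechanisms. Whether they can achieve a constant ratio under IC in every region remains open. Our mechanisms also rely on exact posteriors and minimax strategies, so efficient versions for particular networks remain to be found.

## VI. Appendix

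We use three elementary inequalities.

First, let $S\subset U$ be random sets and let $\lambda>0$. Comparing the law of $S$ with $\lambda^{|S|}(1+\lambda)^{-|U|}$ gives
$$H(S\mid U)\le \mathbb E|S|\ln(1/\lambda)+\lambda\,\mathbb E|U|.\tag{1}$$

Second, let $X_1,X_2,\dots$ be fixed sets, and let $A$ contain each user independently with probability $1/2$. There is a random variable $Z\ge0$ with $\mathbb EZ\le1$ such that
$$|X_m|\le3|X_m\cap A|+6\ln m+3Z\quad\text{for all }m.\tag{2}$$
Indeed, take $Z=\ln\big(1+\sum_m m^{-2}e^{|X_m|/3-|X_m\cap A|}\big)$. Since $e^{1/3}(1+e^{-1})/2<1$, Jensen's inequality gives $\mathbb EZ\le\ln(1+\pi^2/6)<1$.

Third, relative entropy dominates squared Hellinger distance, so $(\sqrt{P(E)}-\sqrt{Q(E)})^2\le D(P\|Q)$ for every event $E$. Hence
$$P(E)\le2Q(E)+2D(P\|Q),\qquad Q(E)\le2P(E)+2D(P\|Q).\tag{3}$$

### A. Proof of Lemma 1

CC and IR hold by definition. Fix the random choices and the other bids. If some bid gives user $i$ positive utility, then she is admitted at a rate of at least $q_i$. All her offers were therefore at least $q_i$, and she accepted them all. Bidding $q_i$ produces the same run. ∎

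### B. Proof of Theorem 1

**Construction.** Let $L$ be the largest integer with $L^{3L}\le n$, so that $\ln L\sim\ln\ln n$. Put
$$\mu=nL^{1-L}\ge n^{2/3},\qquad M=\lceil L^\mu\rceil.$$
The *levels* are $L^{-j}$ for $0\le j<L$. Requirements are i.i.d. on the levels, with $\Pr(q_i\le r)=r$ for each level $r$.

Draw $M$ independent vectors $\mathbf z$, called *words*. Each coordinate independently equals $L^{-j}$ with probability $L^{j-L}$, for $0\le j<L$, and is $0$ otherwise. Thus $\mathbb Ez_i=\mu/n$. Let $K$ be the downward closure of the words. We make it convex at the end.

**The optimum.** Let $\rho=\ln L/(4\ln\ln L)$. The numbers $p_i=\Pr(z_i\ge q_i\mid q_i)$ are at most $2/L$. Their sum has mean $\mu$ and variance at most $\mu$, so it exceeds $\mu/2$ with probability $1-o(1)$.

In that case we can greedily form $\lceil\rho\mu\rceil$ disjoint blocks of users, each with $\sum p_i\in[1/(8\rho),1/(4\rho)]$. A random word satisfies some user in every block with probability at least
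$$(16\rho)^{-\lceil\rho\mu\rceil}\ge L^{-\mu/2}.$$
Hence one of the $M$ words does so with probability $1-o(1)$. It follows that a $1-o(1)$ fraction of the choices of words have $\mathbb E\,\mathrm{OPT}\ge\rho\mu/2$.

**Heavy words.** Offers below the lowest level are useless and may be omitted. A *state* lists the active users and their last offers $c_i$, rounded down to levels. Initially $c_i=1$. Given the history, the active requirements are independent, with $\Pr(q_i\le r)=r/c_i$ for levels $r\le c_i$. Define
$$B=\sum_{i\text{ active}}\frac1{c_i},\qquad V_{\mathbf z}=\sum_{i\text{ active}}\min\{1,z_i/c_i\}.$$
Call $\mathbf z$ *heavy* at a state if $V_{\mathbf z}\ge8\mu$.

Fix a state with $B\le2n$, and let $\mathbf z$ be random. We have $\Pr(z_i\ge c_i)\le2L^{-L}/c_i$. If $z_i<c_i$, then $z_i/c_i\le1/L$, and so $L^{z_i/c_i}\le1+2(\ln L)z_i/c_i$. Therefore
$$\mathbb E L^{V_{\mathbf z}}\le\prod_{i\text{ active}}\left(1+\frac{3\mu\ln L}{nc_i}\right)\le L^{6\mu}.$$
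So a word is heavy with probability at most $L^{-2\mu}=o(1/M)$. The probability that at least $n^2$ words are heavy at this state is at most $1/(n^2)!$, and there are $(L+1)^n$ states. We can thus fix words such that:

- $\mathbb E\,\mathrm{OPT}\ge\rho\mu/2$;
- no word is heavy initially;
- every state with $B\le2n$ has at most $n^2$ heavy words.

**The auction.** It suffices to bound deterministic auctions. Each user's term in $B$ is a nonnegative martingale with mean $1$, bounded by $L^L$. Only one term moves at a time, so the final variance of $B$ is at most $nL^L$. By the maximal inequality, $B$ ever exceeds $2n$ with probability at most $L^L/n$. This event contributes at most $L^L\le\mu$ to the expected admittance.

Until $B$ exceeds $2n$, flag each word when it first becomes heavy. The state changes at most $nL$ times, so at most $n^4$ words are flagged. When $\mathbf z$ is flagged, $V_{\mathbf z}\le8\mu+1$.

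Let $X_{\mathbf z}$ count the users active at that time with $q_i\le z_i$. Given the history, it is a sum of independent indicators with mean $V_{\mathbf z}$. Hence
$$\mathbb E\sum_{\mathbf z\text{ flagged}}2^{X_{\mathbf z}}\le n^4e^{8\mu+1}.$$
By Jensen's inequality, the largest $X_{\mathbf z}$ has mean $O(\mu)$.

The rounded offers of the admitted users are dominated by some word $\mathbf z$. If $B$ never exceeded $2n$, their number is at most $X_{\mathbf z}$ when $\mathbf z$ is flagged, and less than $8\mu$ otherwise. The expected admittance is therefore $O(\mu)=O(\mathbb E\,\mathrm{OPT}/\rho)$.

**Convexity.** Relabel the level $L^{-j}$ as the rate $1-(2n)^{j-L}$, keep $0$ fixed, and take the convex hull of the relabelled region. Suppose $\mathbf x$ is in the hull and each coordinate is $0$ or a relabelled level. Then $\mathbf x\le\mathbb E\boldsymbol\zeta$ for some random relabelled word $\boldsymbol\zeta$.

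If $\zeta_i<x_i$, then $1-\zeta_i\ge2n(1-x_i)$. By Markov's inequality this has probability at most $1/(2n)$. So a single word dominates $\mathbf x$. Taking the hull thus changes neither the valid sets nor the possible rounded allocations. ∎

### C. Proof of Lemma 2

Fix $S\subset\mathcal N$. On any finite subset of $K$, the zero-sum game with payoff $\sum_{i\in S}\operatorname{sign}(z_i-y_i)$ is skew-symmetric and has value $0$. So some distribution $\nu$ on $K$ satisfies
$$\sum_{i\in S}\nu(z_i\ge y_i)\ge|S|/2$$
for every $\mathbf y$ in that subset. Each such constraint is weakly closed, and the distributions on $K$ form a weakly compact set. Hence one $\nu$ works for all $\mathbf y\in K$.

Let $r_i=\max\{r:\nu(z_i\ge r)\ge1/3\}$. Put all positive $r_i$, for all $S$, into $G$, together with one rate exceeding all coordinates in $K$.

Suppose $S$ is valid. The displayed inequality implies that at least a quarter of its users have $q_i\le r_i$. For $\mathbf z\sim\nu$, the set $\{i\in S:q_i\le r_i\le z_i\}$ remains valid after rounding, and its mean size is at least $|S|/12$. ∎

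### D. Proof of Lemma 3

Deterministic clock auctions on $G^n$ have finitely many outcome functions. By the minimax theorem, for each region and each $k$, one randomized auction $\mathcal A_k$ has admittance at least $k/\beta$ whenever $\mathrm{OPT}\ge k$.

With probability $1/2$, run $\mathcal A_1$. This handles $\mathrm{OPT}<8$. Otherwise sample a uniformly random set $A$. If $f(A)>0$, run $\mathcal A_k$ for the region restricted to the other users, with $k=\lceil f(A)/4\rceil$.

Suppose $\mathrm{OPT}\ge8$. By Chebyshev's inequality, with probability at least $1/2$ both $A$ and its complement contain a quarter of a fixed optimal set. In that case $f(\mathcal N\setminus A)\ge k\ge\mathrm{OPT}/16$. ∎

### E. Proof of Lemma 4

Let $\varepsilon=\min\{1/2,(a+1)s/(40H)\}$. We define the auction and a coupling with the strings together, one step at a time. Probabilities below are taken in the coupled space, conditional on the current record.

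For each active user let $p_i=\Pr(i\in S)$. If $p_i>0$, let $y_i$ be the largest $y\in G$ with $\Pr(q_i\ge y\mid i\in S)\ge\varepsilon$.

While some active user has $p_i>0$ and $\Pr(q_i\le y_i)<1/4$, the AP picks the first such user and tosses a coin. It offers her $y_i$ if the coin is $1$, and does nothing otherwise. Each offer removes a user or strictly shrinks the conditional support of her requirement, so the loop ends almost surely.

In the coupling, the coin is the next unread bit of her string if $q_i>y_i$, and a fresh bit otherwise. Given $\mathbf q$ and the record, unread bits are uniform. So $\mathbf q$ and the record have the same joint law as when the AP applies the same decision rules with independent fair coins.

In one step, let $E$ be the event that the coin is $1$ and $q_i\le y_i$. Then
$$\Pr(E)\le\tfrac18,\qquad \Pr(E\mid i\in S)\ge\tfrac{1-\varepsilon}2\ge\tfrac14.$$
The AP observes whether $E$ occurs. The step therefore gives information at least $p_iD(\frac14\|\frac18)\ge p_i/20$ about $S$. By the chain rule, the sum of $p_i$ over all steps has mean at most $20H$.

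A step reads a bit from a member of $S$ with probability at most $\varepsilon p_i$. A member of $S$ can quit only after $a+1$ of her bits have been read. So the expected number of members of $S$ that stay active is at least
$$s-\frac{20\varepsilon H}{a+1}\ge\frac s2.$$

When the loop ends, the AP draws an independent copy $(\mathbf q',S')$ from the conditional law of $(\mathbf q,S)$. It offers $q_i'$ to each active $i\in S'$ and admits those who stay. CC holds because $S'$ is valid for $\mathbf q'$. Every offer lies in the conditional support of the user's requirement, so offers never increase.

An active user with $p_i>0$ is admitted with probability at least
$$\Pr(i\in S',\,q_i'\ge y_i)\,\Pr(q_i\le y_i)\ge\varepsilon p_i/4.$$
The expected number admitted is at least $\varepsilon s/8$. ∎

### F. Proof of Lemma 5

(a) Let $\delta=2^{-b}$, and give the remaining users fresh independent uniform labels $\tau_i\in[0,1]$. For $x\in[\delta,y]$ define
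$$A=\{i:\tau_i\le x\},\qquad Y=(S_0\cap A)\cup\{i:\tau_i\le\delta\},\qquad h(x)=\mathbb Ef(Y).$$
Then $h(\delta)=g(b)$ and $h(y)\ge ys_0$. Since $\int_\delta^y dx/(1-x)\le\ln(1/(1-y))$, we can fix $x$ with
$$(1-x)h'(x)\ge\frac{ys_0-g(b)}{\ln(1/(1-y))}.$$

Let $E_i$ be the event $f(Y\cup\{i\})>f(Y\setminus\{i\})$, which does not depend on $\tau_i$. Let $T$ be the set of $i\notin A$ for which $E_i$ holds. Adding a user changes $f$ by $0$ or $1$. Differentiating the product measure therefore gives $h'(x)=\sum_i\Pr(i\in S_0,E_i)$, and so
$$\mathbb E|S_0\cap T|=(1-x)h'(x).$$

If $i\in Y$ and $E_i$ holds, then $i$ belongs to every largest valid subset of $Y$. There are at most $k$ such users. Hence $\delta\sum_i\Pr(E_i)\le k$, which gives $\mathbb E|T|\le2^bk$.

The AP samples $A$. It then draws independent sets $Y_1,Y_2,\dots$, each containing each member of $A$ independently with probability $\delta/x$. Put
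$$T_m=\{i\notin A:f(Y_m\cup\{i\})>f(Y_m)\}.$$
By downward closure, membership in $T_m$ has the form $q_i\le\theta_{m,i}$, and the AP can compute this threshold from the sample.

Let $\xi$ be the first $m$ with $Y_m\supset S_0\cap A$. Given the instance, $S_0$ and $A$, the set $Y_\xi$ has the same law as $Y$, and $\xi$ is geometric with mean $(x/\delta)^{|S_0\cap A|}$. By Jensen's inequality, $\mathbb E\ln\xi\le bys_0$. Take $S=S_0\cap T_\xi$.

(b) Let $S_0$ be a largest valid set of $b$-lucky users, so that $s_0=g(b)$. Apply (a) with $2b$ in place of $b$ and with $y=1-d/(2s_0)$. ∎

### G. Proof of Lemma 6

Put $M=\exp(4Jk/s)$ and $N'=4Nk/s$. The AP samples a uniformly random set $A$ and keeps the indices $m\le M$ with $|T_m\cap A|\le N'$. The new region, on the unsampled users, consists of $0$ and the vectors of the old region that are dominated by $\theta_m$ for some kept $m$.

By Markov's inequality, the event $\{\xi\le M,\ |T_\xi|\le N'\}$ fails with probability at most $s/(2k)$. On this event $\xi$ is kept, so $S\setminus A$ is valid in the new region. Since $|S|\le k$ and $A$ is independent, $\tilde g(a)\ge s/4$.

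Let $R$ be the largest $|T_m|$ over kept indices, or $0$ if none is kept. By (2),
$$\mathbb ER\le3N'+6\ln M+3.$$
Let $W$ be the set of remaining $b$-lucky users. Given $\mathbf q$ and the record, each kept $m$ satisfies
$$\mathbb E\,2^{(b/2)|T_m\cap W|}\le\exp(2^{-b/2}R).$$
Every nonempty valid set in the new region lies in a kept $T_m$. Summing over the kept indices and applying Jensen's inequality gives
$$\tilde g(b)\le\frac2{b\ln2}\big(\ln M+2^{-b/2}\,\mathbb ER\big),$$
which is the stated bound. ∎

### H. Proof of Lemma 7

By emptying $S$ with a suitable independent probability, we may assume $\mathbb E|S|=s$. Comparing the law of $\xi$ with $6/(\pi^2m^2)$ gives $H(\xi)\le2J+1$.

**Sampling.** We use the chain-rule argument of [14]. Let $A$ contain each remaining user independently with probability $x$. Let $\phi(x)$ be the mutual information between $\xi$ and $(q_i)_{i\in A}$, given $A$ and the record. Since $0\le\phi\le H(\xi)$, some $x\le1/2$ has $\phi'(x)\le2H(\xi)$. The AP samples $A$ at this rate.

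For $i\notin A$, let $Q_i$ be the law of $q_i$ given the new record, and let $P_i$ be its law given $\xi$ as well. Differentiating the product measure and using the chain rule gives
$$I:=\mathbb E\sum_{i\notin A}D(P_i\|Q_i)=(1-x)\phi'(x)\le4J+2.$$

**Rounding.** Let $F_i$ be the distribution function of $Q_i$. For $0\le j<2^\ell$, let $r_{i,j}$ be the largest $r\in G\cup\{0\}$ with $F_i(r)\le2^{-j}$. For $r\in G\cup\{0\}$, let $j_i(r)$ be the largest such index $j$ with $r\le r_{i,j}$, and write $\hat r=r_{i,j_i(r)}$. The map $r\mapsto\hat r$ is nondecreasing, and
$$r\le\hat r,\qquad F_i(\hat r)\le2F_i(r)+1/n.$$

Let $\hat T=\{i\notin A:q_i\le\hat\theta_{\xi,i}\}$. Using both parts of (3),
$$\mathbb E|\hat T|\le2\,\mathbb E\sum_{i\notin A}F_i(\hat\theta_{\xi,i})+2I\le4\,\mathbb E\sum_{i\notin A}F_i(\theta_{\xi,i})+2+2I\le8N+10I+2.$$

**One random offer.** The AP offers each remaining user $r_{i,j}$, for an independent uniform $j$. In the coupling, $j$ is the bitwise sum modulo $2$ of $j_i(q_i)$ and the first $\ell$ bits of her string. These indices are indeed independent and uniform given $\mathbf q$ and the record. The rest of each string remains independent of $\mathbf q$ and the enlarged record.

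Each member of $S\setminus A$ is offered $\hat q_i$, which lies between $q_i$ and $\hat\theta_{\xi,i}$. Let $U$ be the set of users who stay and whose offer is at most $\hat\theta_{\xi,i}$. Then $S\setminus A\subset U\subset\hat T$, and $U$ is determined by the record and $\xi$. By (1) with $\lambda=s/N\le1$,
$$H(S\setminus A\mid\text{record})\le H(\xi)+s\ln\frac Ns+\frac sN\,\mathbb E|\hat T|=O\!\left(J+s\ln\frac{eN}s\right).$$

Delete the first $\ell$ bits of every string. The set $S\setminus A$ has mean size at least $s/2$. Its members are active and $(b-\ell)$-lucky, and $b-\ell\ge b/2$. Lemma 4 completes the proof. ∎

### I. Proof of Lemma 8

Let $\lambda=s/(10N)\le1$. The AP samples a uniformly random set $A$ and chooses $m^*$ to maximize
$$\sigma(m)=f(T_m\cap A)-\lambda|T_m\cap A|-8\ln m.$$
The maximum exists because $\sigma(m)\to-\infty$. Comparison with $\xi$ gives
$$\mathbb E\sigma(m^*)\ge s/2-\lambda N/2-8J\ge0.29s.$$

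Apply (2) twice. First use the sets $T_m$ and the sample $A$. Then use largest valid subsets of the $T_m$ and the complement of $A$. This gives $Z_1,Z_2\ge0$, each of mean at most $1$, such that for all $m$,
$$3f(T_m\setminus A)-\tfrac\lambda3|T_m|\ge\sigma(m)-Z_1-3Z_2.$$

Let $S'$ be a largest valid subset of $T_{m^*}\setminus A$, and let $s'=\mathbb E|S'|$. Since $s\ge100$,
$$3s'-\tfrac\lambda3\,\mathbb E|T_{m^*}|\ge s/4.$$
Thus $s'\ge s/12$ and $\lambda\,\mathbb E|T_{m^*}|\le9s'$.

The AP now offers $\theta_{m^*,i}$ to every remaining user, and so learns $T_{m^*}\setminus A$. By (1), the entropy of $S'$ given the record is at most $s'(\ln(1/\lambda)+9)$. Apply Lemma 4 with $a=0$. ∎

### J. Proof of Theorem 2

By Lemmas 1–3, it suffices to admit $\Omega(k/(w\ln^4w))$ users in expectation under a known prior with $\mathrm{OPT}\ge k$. Delete from the region all vectors with more than $k$ nonzero entries, so that $\mathrm{OPT}=k$.

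**Step i.** The AP can always admit one user, by offering each user the largest rate in $G\cup\{0\}$ that she could receive alone. So assume $k\ge w\ln^4w$.

**Step ii.** There are two cases.

*Case 1: $g(w)\ge k/4$.* Since $g(b)\le n2^{-b}$, we have $g(2^ww)\le k/8$. So some $b_1=2^jw$, with $0\le j<w$, satisfies
$$g(b_1)-g(2b_1)\ge k/(8w).$$
Lemma 5(b) with $v=k$ gives a $b_1$-lucky hint with $s=k/(16w\ln(16w))$.

*Case 2: $g(w)<k/4$.* Put $b_1=w$. Lemma 5(a), applied to an optimal set with $b=w$ and $y=1/2$, gives a $0$-lucky hint with $s=k/4$.

In both cases $s\ge k/w^2$, $J\le2b_1k$ and $N\le4^{b_1}k$.

**Step iii.** Lemma 6 gives a new instance with
$$\tilde g(w^5b_1)=O(k/w^3).\tag{4}$$
Put $v_0=k/(64w\ln(16w))$. In Case 1 we have $\tilde g(b_1)\ge v_0$, and in Case 2 we have $\tilde g(0)\ge k/16$. We analyze the new instance with fresh strings.

**Step iv.** Suppose first that $v:=\tilde g(b_1)\ge v_0$. By (4), $\tilde g$ falls below $v/2$ within $\lceil5\log_2w\rceil$ doublings of $b_1$. Hence some $b\ge b_1\ge w$ satisfies
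$$\tilde g(b)\le v,\qquad \tilde g(b)-\tilde g(2b)\ge\frac{v}{2\lceil5\log_2w\rceil}.$$
Lemma 5(b) gives a $b$-lucky hint with
$$s=\Theta\!\left(\frac v{\ln w\,\ln\ln w}\right),\qquad J=2bv,\qquad N=4^bk.$$
Here $s\ge1$ because $k\ge w\ln^4w$. Also $s\ge k/w^2$, so $\ln(eN/s)=O(b)$. By Lemma 7, the expected number admitted is
$$\Omega(s^2/v)=\Omega(v/\ln^3w)=\Omega\big(k/(w\ln^4w)\big).$$

Suppose instead that $\tilde g(b_1)<v_0$. Then Case 2 holds, so $\tilde g(w)=o(k/w)$ and $s_0:=\tilde g(0)\ge k/16$. Apply Lemma 5(a) to an optimal set of the new instance, with $b=w$ and $y=1/(200w)$. For large $n$,
$$y>2^{-w},\qquad ys_0-\tilde g(w)\ge ys_0/2,\qquad \ln\frac1{1-y}\le2y.$$
We obtain a hint with $s=s_0/4\ge100$, $J=s/50$ and $N=2^wk$. By Lemma 8, the expected number admitted is $\Omega(k/w)$. ∎

### K. Proof of Theorem 3

Let $\alpha=e/(e-1)$, and let $F_i$ be the distribution function of $q_i$. A *rule* is a randomized map from $\mathbf q$ to a vector $\mathbf z$ in the finite set $K_0=K\cap\prod_i(G_i\cup\{0\})$. For a rule and $y\in G_i$, define
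$$\gamma_i(y)=\min_{t\in G_i,\ t\le y}\Pr(z_i\ge y\mid q_i=t).$$

**From a rule to a mechanism.** Let $O_i$ take values in $G_i\cup\{0\}$, with
$$\Pr(O_i\ge y)=\max_{y'\ge y}\gamma_i(y')\quad\text{for }y\in G_i.$$
Given $q_i=t$, the rate $z_i$ stochastically dominates $O_i\mathbf 1\{O_i\ge t\}$. The AP can therefore randomly reduce $z_i$ to a rate $x_i$ with exactly that conditional law. CC and IR hold.

A truthful user has expected utility $\mathbb Eu_i(q_i,O_i)$. Any other bid only replaces some values of $O_i$ by $0$. So Bayesian IC holds, and the expected admittance is at least $\sum_i\mathbb E\gamma_i(q_i)$.

**Duality.** Write the minimum in $\gamma_i(y)$ as a minimum over distributions $\kappa_i(\cdot\mid y)$ on $\{t\in G_i:t\le y\}$. The minimax theorem gives
$$\max_{\text{rules}}\sum_i\mathbb E\gamma_i(q_i)=\min_\kappa\ \mathbb E\max_{\mathbf z\in K_0}\sum_i a_i(q_i,z_i),$$
where
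$$a_i(t,r)=\sum_{y\le r}\frac{\Pr(q_i=y)\,\kappa_i(t\mid y)}{\Pr(q_i=t)}.$$
These functions satisfy $a_i(t,r)=0$ for $r<t$, and $\mathbb Ea_i(q_i,r)=F_i(r)$.

**Replacement.** Fix $\kappa$, and start from
$$\mathbb E\,\mathrm{OPT}=\mathbb E\max_{\mathbf z\in K_0}\sum_i\mathbf 1\{q_i\le z_i\}.$$
Replace the terms by $\alpha a_i(q_i,z_i)$, one at a time. It suffices to show that no replacement decreases the expectation.

Condition on all requirements except $q_i$, which leaves its law unchanged. Let $R(r)$ be the maximum of the other terms subject to $z_i=r$. By downward closure, $\pi(r)=R(0)-R(r)\in[0,\infty]$ is nondecreasing. Before the replacement, the expected maximum is
$$R(0)+\mathbb E(1-\pi(q_i))_+.$$

After the replacement, fix $r$ with $\pi(r)<\infty$, and use $z_i=r$ when $q_i\le r$ and $z_i=0$ otherwise. This shows that the expected maximum is at least $R(0)+m$, where
$$m=\max_{r:\,\pi(r)<\infty}F_i(r)(\alpha-\pi(r))\ge0.$$

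For $p\in[0,1]$, taking the largest $r$ with $\pi(r)\le p$ shows that $\Pr(\pi(q_i)\le p)\le m/(\alpha-p)$. Hence
$$\mathbb E(1-\pi(q_i))_+=\int_0^1\Pr(\pi(q_i)\le p)\,dp\le m\ln\frac\alpha{\alpha-1}=m.$$
This proves the guarantee $1/\alpha=1-1/e$.

**Tightness.** Let $1/\varepsilon$ be an integer. Take i.i.d. requirements on $\{\varepsilon,2\varepsilon,\dots,1\}$, with $F(r)=(\alpha-1)/(\alpha-r)$ at these points. Their mean is at most $2-\alpha+\varepsilon$. For one access point of capacity $n(2-\alpha+2\varepsilon)$, the law of large numbers gives $\mathbb E\,\mathrm{OPT}=(1-o(1))n$.

Take any mechanism with CC, IR and Bayesian IC. For each support point $y$, the utility $\mathbf 1\{x_i\ge y\}$ shows that $\Pr(x_i\ge y\mid q_i=t)$ is the same for all $t\le y$. Round all rates down to the support or to $0$, and let $O_i$ have the law of the rounded rate given $q_i=\varepsilon$. By IR, the rounded rate given $q_i=t$ has the law of $O_i\mathbf 1\{O_i\ge t\}$.

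User $i$ is therefore admitted with probability $p_i=\mathbb EF(O_i)$, and her mean rate is at least
$$\mathbb E[O_iF(O_i)]\ge\alpha p_i-(\alpha-1).$$
Summing over users and applying CC gives $\sum_ip_i\le(1+2\varepsilon)n/\alpha$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎
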